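\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\op}[1]{\lVert #1\rVert_\infty}

\title{Certifying Irreducible Projections for\\ Compact Group Representations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a result of Montealegre-Mora, Rosset, Bancal and Gross: one can efficiently certify that a matrix is near the projection onto an irreducible subspace of a compact group representation.
Such certificates make heuristic symmetry reductions of semidefinite programs trustworthy.
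Suppose that the images of Haar-random elements under an $n$-dimensional unitary representation can be sampled with entrywise error $\epsilon_0\le c/(n^2\log n)$, for a small absolute constant $c$.
For $\epsilon\le 1/2$, our algorithm accepts a matrix that is $\epsilon$-far in Frobenius norm from all such projections with probability at most $p$.
It rejects an $(\epsilon/2)$-close matrix with probability at most $p$, provided that $\epsilon\ge16\sqrt2\,n\epsilon_0$; a proviso of this order is unavoidable.
In exact arithmetic, the runtime is $O(n^3\log n\,\lceil\log(1/p)\rceil)$.
The proof uses character orthogonality, two variance computations and a majority vote.
It needs no generating sets, random walks or matrix concentration inequalities.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A semidefinite program with a group symmetry can be split into smaller blocks once the group action has been decomposed into irreducible parts~\cite{gp}.
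When the decomposition is found numerically, from inexact data, one needs a way of telling whether it is right.

Dixon~\cite{dixon} splits a unitary representation by averaging a matrix into the commutant and diagonalizing it.
Ref.~\cite{bf} analyses this approach for finite groups in the presence of noise; in dimension $n$, its cost is assessed in~\cite{mrbg} as $O(n^5)$.
The package RepLAB~\cite{replab} averages a random matrix over sampled group elements.
It is fast, but heuristic.

Montealegre-Mora, Rosset, Bancal and Gross~\cite{mrbg} proposed to check the output of such a heuristic afterwards, in two steps:
\begin{enumerate}
\item test that a candidate projection is near an invariant one;
\item test that the invariant one is irreducible.
\end{enumerate}
Their first step uses a matrix Hoeffding inequality.
For the second, they sample a generating set, bound the spectral gap of the resulting random walk, expand a power of the noisy walk operator, and estimate its trace from random words.
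The analysis comprises three theorems and eleven propositions.
We know of no simpler proof of their main result.

Here we keep the two steps, but carry out both with one averaging routine.
We call a projection \emph{irreducible} if it is the orthogonal projection onto a non-zero, invariant and irreducible subspace.

\begin{result}
\label{res:main}
Let $\rho$ be a unitary representation of a compact group $G$ on $\C^n$, $n\ge2$, and put $\ell=15+\lceil\log_2 n\rceil$.
Suppose that time $O(n^2)$ suffices to sample a Haar-random $g\in G$ and obtain a matrix $\tilde\rho(g)$ whose entries differ from those of $\rho(g)$ by at most a known number
\begin{equation}
\label{eq:noise}
\epsilon_0\le\frac1{600\,\ell\,n^2}.
\end{equation}
Then there is a randomized algorithm with inputs $\pi\in\C^{n\times n}$, $\epsilon\in(0,1/2]$ and $p\in(0,1)$ that has the following properties.
\begin{enumerate}
\item{}[False positive rate]
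If $\fro{\pi-P}>\epsilon$ for all irreducible projections $P$, it returns \emph{True} with probability at most $p$.
\item{}[False negative rate]
If $\fro{\pi-P}\le\epsilon/2$ for some irreducible projection $P$, and $\epsilon\ge16\sqrt2\,n\epsilon_0$, it returns \emph{False} with probability at most $p$.
\item{}[Runtime]
It stops after $O(n^3\log n\,\lceil\log(1/p)\rceil)$ operations.
\end{enumerate}
\end{result}

Result~1 of~\cite{mrbg} is set in the range $\epsilon<1/2$ and assumes $\epsilon_0=o(1/(n^3\log n))$, which implies~\eqref{eq:noise} for large $n$.
Its runtime bound is stated for $\epsilon=o(1/(n^2\log n))$ and has an extra term for multiplications in $G$.
Its false negative rate is given as approximately $2p$, and is derived only in the noiseless limit.

The lower bound on $\epsilon$ in item~2 is not displayed in that statement, but it is built into the algorithm behind it.
The invariance test of~\cite[Sec.~III\,B]{mrbg} rejects \emph{every} candidate of dimension $d\ge1$ when $\epsilon<16\sqrt{2d}\,n\epsilon_0$.
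Item~2 therefore covers all values of $\epsilon$ at which that test can accept.
Moreover, App.~\ref{app:floor} shows that no algorithm can keep both error rates small in general when $\epsilon\le n\epsilon_0/3$.

The simplification has two sources.
First, the invariance step outputs an exact projection $Q$ near an invariant projection $P$.
The function $\tr Q\rho(g)$ then differs from the character of $P$ by at most $\fro{P-Q}^2$, in any dimension.
Second, as in~\cite{mrbg}, we detect reducibility through the mean square of this function, but we do not sample the function itself.
We average a random sign matrix, compressed by $Q$, over the group.
The squared norm of the outcome has the desired mean and bounded relative variance, so a constant number of samples is enough.

The individual tools are known.
Iterated averaging over random group elements is used in RepLAB~\cite{replab}, and T\'oth and Garc\'ia-Ripoll~\cite{toth} proved the geometric decay of its mean square error, in a slightly different form.
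Rounding an averaged projection through its spectrum appears in~\cite{weinstein,mrbg}.
Prop.~\ref{prop:round} is a case of the Davis--Kahan theorem~\cite{dk}, and Prop.~\ref{prop:moments} is Hutchinson's trace estimator~\cite{hutchinson} applied to the group average.
Our contribution is their combination, and we prove what we use of them.
The numerical constants are chosen for ease of checking, and we make no claim about speed in practice.

Sec.~\ref{sec:setting} fixes notation.
Secs.~\ref{sec:inv} and~\ref{sec:irr} treat invariance and irreducibility.
Sec.~\ref{sec:time} puts them together and counts operations.

\section{Mathematical setting}
\label{sec:setting}

We write $\fro{\cdot}$ for the Frobenius norm and $\op{\cdot}$ for the spectral norm.
All projections are orthogonal, and a projection is \emph{invariant} if it commutes with every $\rho(g)$.
For Hermitian $A$, let $[A]_+$ be the projection onto the span of its eigenvectors with positive eigenvalue.
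Throughout, we assume~\eqref{eq:noise} and set $\eta=n\epsilon_0$, so that
\begin{equation}
\label{eq:eta}
\fro{\tilde\rho(g)-\rho(g)}\le\eta\le\frac1{600\,\ell\,n}\qquad\text{for all }g\in G.
\end{equation}

Expectations $\E_g$ refer to the Haar measure.
We need two textbook facts~\cite[Chs.~2 and~4]{serre}.
The first is that
\[
\T X=\E_g\,\rho(g)X\rho(g)^\dagger
\]
is the orthogonal projection of $X$ onto the commutant of $\rho$, for the inner product $\tr X^\dagger Y$.
The second is character orthogonality: for a non-zero invariant projection $P$,
\begin{equation}
\label{eq:schur}
\E_g|\tr P\rho(g)|^2=1\ \text{ if $P$ is irreducible},\qquad
\E_g|\tr P\rho(g)|^2\ge2\ \text{ otherwise}.
\end{equation}

As in~\cite{mrbg}, the arithmetic of the certifier is taken to be exact, and a matrix product or a spectral decomposition is charged $O(n^3)$ operations.
Apart from the Haar samples, our only randomness consists of fair coin flips.

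\section{The invariance certificate}
\label{sec:inv}

\subsection{Averaging into the commutant}

Given $X\in\C^{n\times n}$ and integers $r,k\ge1$, draw independent Haar-random elements $g_{ij}$ and compute
\[
X_0=X,\qquad
X_j=\frac1r\sum_{i=1}^r\tilde\rho(g_{ij})X_{j-1}\tilde\rho(g_{ij})^\dagger,\qquad
M_{r,k}(X)=X_k.
\]
Every call of $M_{r,k}$ uses fresh samples.
The output is Hermitian if $X$ is.

\begin{proposition}
\label{prop:avg}
For every $t>0$, with probability at least $1-t^{-2}$,
\[
\fro{M_{r,k}(X)-\T X}\le t\,r^{-k/2}\fro{X-\T X}+\big((1+\eta)^{2k}-1\big)\op{X}.
\]
\end{proposition}

\begin{proof}
Let $Y_j$ be the iterates obtained from the same samples with $\rho$ in place of $\tilde\rho$, and let $W_j=Y_j-\T X$.
Then $\T W_j=0$, and $W_j$ is the average of the $r$ matrices $\rho(g_{ij})W_{j-1}\rho(g_{ij})^\dagger$.
Given $W_{j-1}$, these are independent, with mean zero and norm $\fro{W_{j-1}}$.
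Hence $\E\fro{W_k}^2=r^{-k}\fro{W_0}^2$, and Markov's inequality gives the first term.

For the second term, let $e_j=\fro{X_j-Y_j}$.
By~\eqref{eq:eta}, $\op{\tilde\rho(g)}\le1+\eta$ and
\[
\fro{\tilde\rho(g)Y\tilde\rho(g)^\dagger-\rho(g)Y\rho(g)^\dagger}\le(2\eta+\eta^2)\op{Y}
\quad\text{for all }Y.
\]
Since $\op{Y_{j-1}}\le\op{X}$, we get $e_j\le(1+\eta)^2e_{j-1}+(2\eta+\eta^2)\op{X}$.
With $e_0=0$, this yields $e_k\le((1+\eta)^{2k}-1)\op{X}$.
\end{proof}

\subsection{Rounding to a projection}

Associate with the input $\pi$ the objects
\begin{equation}
\label{eq:P}
S=\pi+\pi^\dagger-I,\qquad A=\T S,\qquad P=[A]_+,\qquad \delta=\fro{\pi-P}.
\end{equation}
The projection $P$ is invariant, because $A$ lies in the commutant.
In fact, \emph{$P$ is an invariant projection nearest to $\pi$}.
Indeed, every invariant projection $P'$ satisfies
\[
\fro{\pi-P'}^2=\fro{\pi}^2-\tr P'S=\fro{\pi}^2-\tr P'A,
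\]
and $[A]_+$ maximizes $\tr P'A$ among all projections.
Alg.~\ref{alg:inv} imitates~\eqref{eq:P} with a sample average.

\begin{algorithm}[H]
\caption{Invariance certificate}
\label{alg:inv}
\textbf{Input:} $\pi\in\C^{n\times n}$ and $\epsilon\in(0,1/2]$.\qquad
\textbf{Output:} a projection, or \emph{False}.
\begin{algorithmic}[1]
\State Compute $B=M_{10^6,1}(\pi+\pi^\dagger-I)$ and $Q=[B]_+$.
\State If $B$ has an eigenvalue in $(-2/5,2/5)$, return \emph{False}.
\State If $\fro{\pi-Q}>3\epsilon/4$, return \emph{False}.
\State Return $Q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:inv}
Let $16\sqrt2\,\eta\le\epsilon\le1/2$.
With probability at least $15/16$, both of the following hold.
\begin{enumerate}
\item[(a)] If Alg.~\ref{alg:inv} returns a projection $Q$, then $\delta\le\epsilon$ and $\fro{P-Q}\le1/8$.
\item[(b)] If $\delta\le\epsilon/2$, then Alg.~\ref{alg:inv} returns a projection.
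\end{enumerate}
\end{theorem}

The purpose of line~2 is to make the rounding stable.

\begin{proposition}
\label{prop:round}
If $A,B$ are Hermitian and $B$ has no eigenvalue in $(-2/5,2/5)$, then
\[
\fro{[A]_+-[B]_+}\le\tfrac52\fro{A-B}.
\]
\end{proposition}

\begin{proof}
If $Au=au$ and $Bv=bv$, then
\[
u^\dagger([A]_+-[B]_+)v=(\mathbf 1_{a>0}-\mathbf 1_{b>0})\,u^\dagger v,
\qquad
u^\dagger(A-B)v=(a-b)\,u^\dagger v.
\]
Whenever the two indicators differ, $|a-b|\ge|b|\ge2/5$.
Sum the squared moduli over orthonormal eigenbases of $A$ and $B$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:inv}]
The reflection $R=2P-I$ lies in the commutant, and $S-R=(\pi-P)+(\pi-P)^\dagger$.
Therefore
\[
\fro{S-A}^2+\fro{A-R}^2=\fro{S-R}^2\le(2\delta)^2,\qquad \op{S}\le1+2\delta.
\]
Our bounds on $\eta$ give $2\eta+\eta^2\le2.01\,\eta\le\min\{0.001,\,0.09\,\epsilon\}$.
So, by Prop.~\ref{prop:avg} with $t=4$, with probability at least $15/16$,
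\[
\fro{B-A}\le0.008\,\delta+(2\eta+\eta^2)(1+2\delta)\le\frac{\delta+9\epsilon}{100}.
\]
Assume this from now on.
If line~2 is passed, Prop.~\ref{prop:round} gives
\begin{equation}
\label{eq:PQ}
\fro{P-Q}\le\frac{\delta+9\epsilon}{40}.
\end{equation}

(a) If line~3 is passed too, then $\delta\le3\epsilon/4+(\delta+9\epsilon)/40$, that is, $\delta\le\epsilon$.
Now~\eqref{eq:PQ} gives $\fro{P-Q}\le\epsilon/4\le1/8$.

(b) If $\delta\le\epsilon/2$, then $\fro{B-R}\le\epsilon/10+2\delta<3/5$.
Every eigenvalue of $B$ is thus within $3/5$ of $\pm1$, so line~2 is passed.
By~\eqref{eq:PQ}, $\fro{\pi-Q}\le\epsilon/2+\epsilon/4$, so line~3 is passed as well.
\end{proof}

\section{The irreducibility certificate}
\label{sec:irr}

We now hold a projection $Q$ near an unknown invariant projection $P$.
Alg.~\ref{alg:irr} decides which case of~\eqref{eq:schur} applies to $P$.

\begin{algorithm}[H]
\caption{Irreducibility certificate}
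\label{alg:irr}
\textbf{Input:} a projection $Q\in\C^{n\times n}$.\qquad
\textbf{Output:} \emph{True} or \emph{False}.
\begin{algorithmic}[1]
\State If $Q=0$, return \emph{False}.
\State Draw $n\times n$ matrices $Z_1,\dots,Z_{250}$ with independent uniform entries $\pm1$.
\State Compute $E=\big(\frac1{250}\sum_i\fro{M_{4,\ell}(QZ_iQ)}^2\big)^{1/2}$.
\State Return \emph{True} if $E\le1.2$, and \emph{False} otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:irr}
Let $P$ be an invariant projection and $Q$ a projection with $\fro{P-Q}\le1/8$.
With probability at least $3/4$, Alg.~\ref{alg:irr} returns \emph{True} if $P$ is irreducible and \emph{False} if it is not.
\end{theorem}

\subsection{The ideal estimator}

We first check that $Q$ can stand in for $P$ in~\eqref{eq:schur}.

\begin{proposition}
\label{prop:char}
If $P$ is an invariant projection and $Q$ is any projection, then for all $g\in G$,
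\[
|\tr Q\rho(g)-\tr P\rho(g)|\le\fro{P-Q}^2.
\]
\end{proposition}

\begin{proof}
Since $\rho(g)$ commutes with $P$, only the diagonal blocks of $Q-P$ contribute to the trace:
\[
\tr\big((Q-P)\rho(g)\big)=\tr C_1\rho(g)-\tr C_2\rho(g),
\]
where $C_1=(I-P)Q(I-P)$ and $C_2=P(I-Q)P$.
Both are positive semidefinite, so $|\tr C_i\rho(g)|\le\tr C_i$.
Finally, $\tr C_1+\tr C_2=\tr P+\tr Q-2\tr PQ=\fro{P-Q}^2$.
\end{proof}

Next we compute what line~3 would estimate if the averaging were exact.

\begin{proposition}
\label{prop:moments}
Let $Q$ be a projection and let $Z$ have independent uniform entries $\pm1$.
Then $\xi=\fro{\T(QZQ)}^2$ has mean $\mu=\E_g|\tr Q\rho(g)|^2$ and variance at most $2\mu^2$.
\end{proposition}

\begin{proof}
Put $C_g=Q\rho(g)Q$.
As $\T$ is an orthogonal projection,
\[
\xi=\tr\big((QZQ)^\dagger\,\T(QZQ)\big)=\E_g\tr\big(Z^\dagger C_gZC_g^\dagger\big).
\]
For any fixed $C$ we have $\E\,Z^\dagger CZ=(\tr C)I$, so $\E\,\xi=\E_g|\tr C_g|^2=\mu$.

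Further, $\xi=\sum_{a,b}K_{ab}z_az_b$ is a non-negative quadratic form in the entries $z_a$ of $Z$, with $K$ real, symmetric and positive semidefinite.
Its mean is $\tr K=\mu$, and its variance is $2\sum_{a\ne b}K_{ab}^2\le2\tr K^2\le2\mu^2$.
\end{proof}

\subsection{The computed estimator}

\begin{proof}[Proof of Thm.~\ref{thm:irr}]
A non-zero projection has Frobenius norm at least $1$, so $Q=0$ exactly when $P=0$.
In that case line~1 answers correctly.
Otherwise, by Prop.~\ref{prop:char} and the triangle inequality in $L^2(G)$, $\sqrt\mu$ is within $1/64$ of $(\E_g|\tr P\rho(g)|^2)^{1/2}$.
By~\eqref{eq:schur},
\[
\sqrt\mu\le1.02\ \text{ if $P$ is irreducible},\qquad \sqrt\mu\ge1.39\ \text{ otherwise}.
\]

Let $E_0$ be defined like $E$, with $\T$ in place of $M_{4,\ell}$.
By Prop.~\ref{prop:moments} and Chebyshev's inequality, $|E_0^2-\mu|\le\mu/5$, except with probability at most $2\cdot25/250=1/5$.
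Outside this exception, $0.89\sqrt\mu\le E_0\le1.1\sqrt\mu$.

Each $QZ_iQ$ has Frobenius norm at most $n$, and~\eqref{eq:eta} gives $(1+\eta)^{2\ell}-1\le3\ell\eta$.
Apply Prop.~\ref{prop:avg} with $t=100$.
Except with probability at most $250/100^2=1/40$, all $i$ satisfy
\[
\fro{M_{4,\ell}(QZ_iQ)-\T(QZ_iQ)}\le100\cdot2^{-\ell}n+3\ell\eta n\le0.01,
\]
and then $|E-E_0|\le0.01$ by the triangle inequality.

Thus, with probability at least $1-1/5-1/40>3/4$, we have $E\le1.1\cdot1.02+0.01<1.2$ if $P$ is irreducible, and $E\ge0.89\cdot1.39-0.01>1.2$ if it is not.
\end{proof}

\section{The full certificate and its time complexity}
\label{sec:time}

A \emph{round} runs Alg.~\ref{alg:inv} and, if this returns a projection, passes it to Alg.~\ref{alg:irr}.
The round accepts if Alg.~\ref{alg:irr} returns \emph{True}.
The full certificate returns \emph{False} at once if $\epsilon<16\sqrt2\,\eta$.
Otherwise it performs $N=\lceil18\ln(1/p)\rceil$ independent rounds, and returns \emph{True} if more than half of them accept.

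\begin{proof}[Proof of Result~\ref{res:main}]
We may assume that $\epsilon\ge16\sqrt2\,\eta$.
Take $P$ and $\delta$ from~\eqref{eq:P}, and call a round \emph{good} if the conclusions of Thms.~\ref{thm:inv} and~\ref{thm:irr} hold in it, the latter whenever Alg.~\ref{alg:irr} is called.
Thm.~\ref{thm:inv}(a) supplies the hypothesis of Thm.~\ref{thm:irr}, so a round is good with probability at least $1-1/16-1/4>2/3$.

If a good round accepts, then $P$ is irreducible and $\fro{\pi-P}\le\epsilon$.
So under the hypothesis of item~1, good rounds reject.

Now let $\fro{\pi-P_0}\le\epsilon/2$ with $P_0$ irreducible.
Since $P$ is a nearest invariant projection, $\delta\le\epsilon/2$, and so $\op{P-P_0}\le\epsilon<1$.
Hence each of $P$ and $P_0$ is injective on the range of the other.
It follows that $P$ is a bijective intertwiner from the range of $P_0$ to its own range, so $P$ is irreducible.
So under the hypothesis of item~2, good rounds accept.

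In both cases the final answer can be wrong only if at least half of the rounds are not good.
By the scalar Hoeffding inequality, this has probability at most $e^{-2N(1/6)^2}\le p$.

A round needs $O(\ell)=O(\log n)$ Haar samples and matrix products, and one spectral decomposition.
The total cost is therefore $O(Nn^3\log n)$, which is item~3.
\end{proof}

\begin{thebibliography}{99}

\bibitem{gp}
K.~Gatermann and P.~A.~Parrilo, ``Symmetry groups, semidefinite programs, and sums of squares,'' \emph{J. Pure Appl. Algebra} 192, 95--128 (2004).

\bibitem{dixon}
J.~D.~Dixon, ``Computing irreducible representations of groups,'' \emph{Math. Comp.} 24, 707--712 (1970).

\bibitem{bf}
L.~Babai and K.~Friedl, ``Approximate representation theory of finite groups,'' in \emph{Proc. 32nd Symposium on Foundations of Computer Science}, 733--742 (1991).

\bibitem{mrbg}
F.~Montealegre-Mora, D.~Rosset, J.-D.~Bancal and D.~Gross, ``Certifying numerical decompositions of compact group representations,'' arXiv preprint (January 2021).

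\bibitem{replab}
D.~Rosset, F.~Montealegre-Mora and J.-D.~Bancal, ``RepLAB: a computational/numerical approach to representation theory,'' arXiv:1911.09154 (2019).

\bibitem{toth}
G.~T\'oth and J.~J.~Garc\'ia-Ripoll, ``Efficient algorithm for multi-qudit twirling for ensemble quantum computation,'' \emph{Phys. Rev. A} 75, 042311 (2007); arXiv:quant-ph/0609052.

\bibitem{weinstein}
A.~Weinstein, ``Almost invariant submanifolds for compact group actions,'' \emph{J. Eur. Math. Soc.} 2, 53--86 (2000); arXiv:math/9908133.

\bibitem{dk}
C.~Davis and W.~M.~Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.} 7, 1--46 (1970).

\bibitem{hutchinson}
M.~F.~Hutchinson, ``A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines,'' \emph{Comm. Statist. Simulation Comput.} 18, 1059--1076 (1989).

\bibitem{serre}
J.-P.~Serre, \emph{Linear Representations of Finite Groups}, Springer (1977).

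\end{thebibliography}

\appendix

\section{A lower bound on the precision}
\label{app:floor}

The following example is not used in the proof.
It shows that the condition on $\epsilon$ in item~2 of Result~\ref{res:main} can be weakened by at most a constant factor.

\begin{proposition}
Let $n$ be even and $0<\epsilon\le n\epsilon_0/3\le1/3$.
For $G=\{\pm1\}$, any algorithm that accesses $\rho$ only through $\tilde\rho$ has worst-case false positive and false negative rates that sum to at least $1$.
\end{proposition}

\begin{proof}
Let $v=(1,\dots,1)/\sqrt n$.
Obtain $w$ from $v$ by multiplying half of the coordinates by a phase $\omega$ with $|\omega-1|=n\epsilon_0/2$.
Half of the entries of $vv^\dagger-ww^\dagger$ vanish, and the others have modulus $\epsilon_0/2$.
Define two representations by
\[
\rho(-1)=I-2vv^\dagger,\qquad\rho'(-1)=I-2ww^\dagger.
\]
Then $\tilde\rho=\rho$ approximates both of them entrywise to within $\epsilon_0$.

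The input $\pi=vv^\dagger$ is an irreducible projection for $\rho$.
The irreducible projections for $\rho'$ are $ww^\dagger$ and the rank-one projections orthogonal to it.
The first is at distance $n\epsilon_0/\sqrt8>\epsilon$ from $\pi$, and the others are at distance at least $\sqrt2-n\epsilon_0/\sqrt8>1$.
The algorithm sees the same data in both cases, yet it should accept in one and reject in the other.
\end{proof}

\end{document}
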